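\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Counting mixed memories in dense Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Dense Hopfield model, spurious states, mixed memories, threshold functions, Chow parameters}

\begin{abstract}
A mixed memory of a Hopfield network with activation function $F$ is a weighted majority vote of $n$ stored patterns, each weighted by $F'$ of its overlap with the outcome. For odd $n$, Gayrard constructed at most $n^n$ mixed memories with positive overlaps on each set of $n$ patterns, and conjectured that her list is complete.

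Suppose that $F$ is smooth, that $F'>0$ on $(0,\infty)$, and that $F'$ vanishes at $0$ to a finite order at least two, as in every dense model $F(x)=x^p/p$, $p\ge3$. We prove that the true number lies between $2^{cn^2}$ and $2^{n^2}$ for all odd $n\ge n_0(F)$, where $c>0$ is an absolute constant. The conjecture therefore fails in every dense model. It does hold for those $n$ with $p\ge 1+2^{n-1}\ln n$, and this bound on $p$ is optimal up to a polynomial factor in $n$. For fixed $n$ and $p$, almost surely, all these mixed memories are strict local minima of the energy for large $N$, provided that the $N$ neurons store at most a small constant times $N^{p-1}/\ln N$ patterns.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hopfield models}

A Hopfield network stores $M$ patterns $\xi^1,\dots,\xi^M$ of the cube $\Sigma_N=\{-1,1\}^N$ in the energy
\begin{equation}\label{energy}
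E_{N,M}(\sigma)=-\sum_{\mu=1}^M F\bigl(N^{-1}(\xi^\mu,\sigma)\bigr),\qquad\sigma\in\Sigma_N .
\end{equation}
Here $(\cdot,\cdot)$ is the inner product, and the $\xi^\mu_i$ are independent uniform signs. The choice $F(x)=x^2/2$ gives the classical model \cite{Hop}. The choices $F(x)=x^p/p$, with $p\ge3$ an integer, give the dense models \cite{PN,KH}, which store of the order of $N^{p-1}/\ln N$ patterns without error.

Besides the patterns, the energy has local minima that are correlated with several patterns at once. Amit, Gutfreund and Sompolinsky \cite{AGS} described such mixtures in the classical model, and the symmetric ones were treated rigorously in \cite{KP,BR}. The closest work to ours is that of Gayrard \cite{Gay}. She constructed a hierarchical family of mixtures for general $F$, studied their stability, and conjectured that there are no others. In this paper we determine, for large odd $n$, the order of the logarithm of the number of mixtures of $n$ patterns in every dense model. It is $n^2$, whereas the hierarchical family accounts for at most $n\ln n$.

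\subsection{Main results}

\subsubsection{Mixed memories}

Let $\bP$ and $\bE$ refer to a uniform point $x$ of $\Sigma_n$. Functions of one variable act on vectors coordinatewise, and $\sign 0=0$. Let $\PP_{n,F}$ be the set of $m\in(0,1]^n$ that solve the \emph{mixed-memory equations}
\begin{equation}\label{mme}
(F'(m),x)\neq0\ \text{ for all }x\in\Sigma_n,\qquad m=\bE\bigl[x\,\sign (F'(m),x)\bigr].
\end{equation}
For $V=\{\mu_1<\dots<\mu_n\}$ and $m\in(0,1]^n$ put
\[
\xi_i(V,m)=\sign\Bigl(\sum_{\nu=1}^nF'(m_\nu)\,\xi_i^{\mu_\nu}\Bigr),\qquad 1\le i\le N .
\]
By the strong law of large numbers, $m\in\PP_{n,F}$ if and only if, almost surely, $\xi(V,m)$ lies in $\Sigma_N$ for all $N$ and its overlap with each $\xi^{\mu_\nu}$ tends to $m_\nu$. Its overlap with any other fixed pattern then tends to zero. Thus $\PP_{n,F}$ parametrises the $n$-mixed memories of \cite[Definition 1.1]{Gay} that have positive coefficients on a given set of $n$ patterns.

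Gayrard's family is obtained as follows. Split $\{1,\dots,n\}$ into non-empty blocks of sizes $n_1,\dots,n_s$, all even except the last, which is odd. On the $k$-th block give $m$ the value
\begin{equation}\label{gamma}
\gamma^{(k)}=\prod_{j\le k}\alpha^{(n_j)},\qquad \alpha^{(a)}=2^{1-a}\binom{a-1}{\lfloor (a-1)/2\rfloor}.
\end{equation}
Let $\GG_{n,F}$ be the set of such vectors that satisfy $2F'(\gamma^{(k)})>\sum_{j>k}n_jF'(\gamma^{(j)})$ for all $k<s$. Clearly $|\GG_{n,F}|\le n^n$. Theorem 1.2 of \cite{Gay} gives $\GG_{n,F}\subset\PP_{n,F}$ for every smooth $F$ with $F'>0$ on $(0,\infty)$. Conjecture 1.4 of \cite{Gay} asserts the converse for odd $n$, and so implies $\GG_{n,F}=\PP_{n,F}$. In a dense model it is equivalent to this equality: for even $p$ the signs of the coefficients can be changed freely, and for odd $p$ negative coefficients cannot occur, because $F'\ge0$.

We work under the following hypothesis, which every dense model satisfies with $q=p-1$.
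\begin{itemize}
\item[(H)] $F$ is smooth and independent of $N$, $F'>0$ on $(0,\infty)$, and $F'$ has a zero of finite order $q\ge2$ at the origin.
\end{itemize}

\begin{theorem}[Number of mixed memories]\label{main}
There is an absolute constant $c>0$ with the following property. If $F$ satisfies {\rm (H)}, then for all odd $n\ge n_0(F)$,
\[
2^{cn^2}\le|\PP_{n,F}|\le 2^{n(n-1)} .
\]
\end{theorem}

Hence the conjecture fails for each such $F$ and every large odd $n$. If instead $n$ is fixed and the degree grows, the conjecture becomes true, and we can say when.

\begin{theorem}[Large degree]\label{large}
Let $F(x)=x^p/p$.
\begin{itemize}
\item[(i)] If $n\ge3$ and $p\ge1+2^{n-1}\ln n$, then $\PP_{n,F}=\GG_{n,F}$. Both sets are empty if $n$ is even.
\item[(ii)] There is $c'>0$ such that, for every large odd $n$, $\PP_{n,F}\neq\GG_{n,F}$ for some integer $p\ge c'2^nn^{-3/2}$.
\end{itemize}
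\end{theorem}

\begin{remark}
The proof of (ii) gives a counterexample that can be checked by hand. For $p=3$ and $p=4$, the vector $\frac1{32}(11,11,11,9,9,9,9)$ belongs to $\PP_{7,F}\setminus\GG_{7,F}$.
\end{remark}

\begin{remark}
We have not tried to optimise $c$, and the value given by the proof is very small. Theorem \ref{main} does not cover even $n$, nor the classical and exponential models, which do not satisfy (H).
\end{remark}

The right-hand side of the equation in \eqref{mme} is the vector of Chow parameters of a threshold function (see \cite{Mur}). When $F'$ is linear, \eqref{mme} asks for threshold functions whose Chow parameters can serve as their weights. These occur in the work of Weinberger and Shayevitz \cite{WS} on self-predicting functions, and related fixed points are studied for the Banzhaf index in \cite{Arn}.

\subsubsection{Mixed memories are local minima}

Put $X_i^\mu(\sigma)=N^{-1}\sum_{j\ne i}\xi^\mu_j\sigma_j$. The gradient and Hopfield--Krotov update maps considered in \cite{Gay} both have the form
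\begin{equation}\label{maps}
T_i(\sigma)=\sign\sum_{\mu=1}^M\xi_i^\mu\,\Psi\bigl(X_i^\mu(\sigma)\bigr).
\end{equation}
Here $\Psi=F'$ for $T^{\rm G}$, and $\Psi(y)=\frac N2[F(y+\frac1N)-F(y-\frac1N)]$ for $T^{\rm HK}$. The fixed points of $T^{\rm HK}$ are the strict local minima of \eqref{energy}.

\begin{theorem}[Dense Hopfield network]\label{stable}
Let $F(x)=x^p/p$ with $p\ge3$. Fix an odd $n$ and $\eps>0$, and let $C_{n,p}>0$ be the minimum of $|(F'(m),x)|$ over $m\in\PP_{n,F}$ and $x\in\Sigma_n$. Suppose that for large $N$
\begin{equation}\label{load}
n\le M(N)\le\frac{C_{n,p}^2\,N^{p-1}}{2\,(2+n(p-1)+\eps)\,(2p-3)!!\,\ln N}.
\end{equation}
Then almost surely, for all large $N$, the configurations $\xi(V,m)$ with $V\subset\{1,\dots,M\}$, $|V|=n$ and $m\in\PP_{n,F}$ are distinct fixed points of both $T^{\rm G}$ and $T^{\rm HK}$. For $n\ge n_0(F)$ they form at least $2^{cn^2}\binom Mn$ strict local minima.
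\end{theorem}

This extends \cite[Theorem 1.6(ii)]{Gay} from $\GG_{n,F}$ to $\PP_{n,F}$. The condition on $M$ has the same form, with the minimum taken over the larger set.

The main work lies in the lower bound of Theorem \ref{main}. As in \cite{Gay}, we use a chain of blocks in which each block breaks the ties left by the previous ones. After a number of blocks proportional to $n$, the remaining tie set is exponentially small. Modifying the function there moves the overlaps so little that $F'$ acts linearly, and the resulting linear problem has many solutions. To use them, we need the field $(F'(m),x)$ to vanish on the tie set with exponential accuracy. In \cite{Gay} the ties are exact by symmetry. Ours occur at non-zero values of the block sums, so the field has to be tuned to zero by choosing the blocks one after another.

Section \ref{S2} states the three tools for this, and Section \ref{S3} proves them. Theorem \ref{main} is proved in Section \ref{S4}, Theorem \ref{stable} in Section \ref{S5}, and Theorem \ref{large} in Section \ref{S6}.

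\section{Preparatory tools}\label{S2}

For a real function $f$ on a cube write $\hat f=\bE[xf(x)]$. Let $b_a(u)$ be the probability that a sum of $a$ independent uniform signs equals $u$. Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of the standard Gaussian law. We fix
\[
r=648,\qquad \eps_0=10^{-3}/r,\qquad [r]=\{1,\dots,r\}.
\]

\subsection{A near tie with two weights}

Let $n$ be odd, let $a$ and $k$ be positive even integers, and put $B_0=\{1,\dots,a\}$, $S=\sum_{i\le n}x_i$ and $S_0=\sum_{i\in B_0}x_i$. Define
\[
f_0=\begin{cases}\sign(S_0+kS)&\text{if }S_0+kS\ne0,\\ \sign S&\text{otherwise,}\end{cases}
\qquad Z_0=\{S=-1,\ S_0=k\}.
\]
By symmetry $\hat f_0$ takes one value $m_\circ$ outside $B_0$ and one value $m_\circ+d_\circ$ on $B_0$. For $x\in Z_0$,
\begin{equation}\label{omega}
(F'(\hat f_0),x)=kF'(m_\circ+d_\circ)-(k+1)F'(m_\circ)=:\omega\,F'(m_\circ).
\end{equation}

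\begin{proposition}\label{neartie}
Assume {\rm (H)}. One can choose $a=a_0(n)\le n/2$ and $k=k_0(n)$ such that, as $n\to\infty$ through odd values,
\[
a_0\asymp n,\qquad k_0\asymp n^{1/2},\qquad m_\circ\asymp n^{-1/2},\qquad d_\circ\asymp\bP(Z_0)\asymp n^{-1},
\]
and $n^{-3/2}\le-\omega=o(n^{-1})$.
\end{proposition}

\subsection{A covering property of binomial tails}

For $k\equiv a \pmod 2$ let
\[
H_{a,k}(\lambda)=\sum_{j>k}b_a(j)+\lambda\,b_a(k).
\]
This is the probability that a sum of $a$ signs beats $k$, when ties are won with probability $\lambda$.

\begin{proposition}\label{cover}
There are a compact interval $J\subset(0,\eps_0)$ of positive length, and a finite set $\LL$ of pairs $(a,k)$ of even integers with $0<k\le a/2$ and $a\,b_a(k)\le\eps_0$, such that the following holds. Let $J'$ be the middle half of $J$. For each of the two maps $\psi=H_{r,r-2}$ and $\psi(\lambda)=\frac12+\lambda$,
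\[
J\subset\bigcup_{(a,k)\in\LL}H_{a,k}\bigl(\psi(J')\bigr).
\]
\end{proposition}

\subsection{The linearised equations}

Let $u$ be uniform on $[r]^{6\ell}$. For a function $g$ of $u$, write $\bar g$ for its mean and $g_j(v)=\bE[g\mid u_j=v]-\bar g$.

\begin{proposition}\label{linear}
For all large $\ell$ and all $|y|\le1/20$, there are at least $2^{\ell^2/4}$ functions $g:[r]^{6\ell}\to\{-1,1\}$ such that
\[
|\bar g-y|\le9\cdot729^{-\ell},\qquad \sum_j\|g_j\|_\infty\le2,\qquad g(u)\sum_jg_j(u_j)\ge200^{-\ell}\ \text{ for all }u .
\]
\end{proposition}

The point is that the error in the mean is exponentially smaller than the margin.

\section{Proofs of the results of Section \ref{S2}}\label{S3}

\subsection{Proof of Proposition \ref{neartie}}

Write $f_0=\chi(S,S_0)$. The function $\chi$ is defined on pairs (odd, even), is non-decreasing in each argument, and depends on $k$ but not on $a$. Put $a''=n-a-1$. Take $i\in B_0$ and $j\notin B_0$. Averaging first over $x_j$ in $m_\circ=\bE[x_jf_0]$, and over $x_i,x_j$ in $d_\circ=\bE[(x_i-x_j)f_0]$, gives
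\begin{equation}\label{sums}
m_\circ=\sum_{(s,u)\in\mathcal A}b_a(u)\,b_{a''}(s-u),\qquad
d_\circ=\sum_{(s,u)\in\mathcal B}b_{a-1}(u)\,b_{a''}(s-u).
\end{equation}
Here $\mathcal A=\{\chi(s-1,u)<\chi(s+1,u)\}$ contains exactly one pair for each even $u$, and this pair satisfies $|u+ks|\le k$. The set $\mathcal B=\{\chi(s,u-1)<\chi(s,u+1)\}$ consists of the pairs $(s,-ks-\sign s)$ with $s$ odd. Neither set depends on $a$.

Suppose $n/4\le a\le n/2$ and $k\asymp\sqrt n$, and put $v_a^2=a(n-a)/n$. On both sets $|s|=O(1+|u|/\sqrt n)$. The terms in \eqref{sums} are $O(n^{-1}e^{-c_1u^2/n})$ for some $c_1>0$. By the local limit theorem, for $u=O(\sqrt n)$ they are asymptotic to $\sqrt{2/(\pi n)}\cdot2v_a^{-1}\varphi(u/v_a)$. Hence $\bP(Z_0)\asymp1/n$, $m_\circ\sim\sqrt{2/(\pi n)}$, and
\[
\frac{k\,d_\circ}{m_\circ}=\Theta(k/v_a)+o(1),\qquad \Theta(y)=2y\sum_{s\in2\Z+1}\varphi(sy).
\]
By \eqref{omega} and (H),
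\begin{equation}\label{omega2}
1+\omega=\frac{k\,d_\circ}{F'(m_\circ)}\int_0^1F''(m_\circ+td_\circ)\,dt=q\,\Theta(k/v_a)+o(1).
\end{equation}

The function $\Theta$ is real analytic on $(0,\infty)$, tends to $1$ at $0$, and tends to $0$ at infinity. Since $q>1$, there is $y_q>0$ such that $q\Theta>1$ just to the left of $y_q$ and $q\Theta<1$ just to the right. Fix a small $\eps>0$, and let $k$ be an even integer nearest to $y_q\sqrt{n(1/4-\eps^2/2)}$. Let $a$ run through the even integers in $[(\frac12-\eps)n,\frac n2]$. By \eqref{omega2}, $\omega$ has a negative limit at the first value of $a$ and a positive limit at the last.

We now bound the steps of $\omega$. Let $a'$ stand for $a$ or $a-1$. Replacing $a$ by $a+2$ multiplies a term of \eqref{sums} by
\[
\frac{1-1/(a'+2)}{1-1/a''}\cdot\frac{1-(s-u)^2/a''^2}{1-u^2/(a'+2)^2}.
\]
We have $a'+2-a''=O(\eps n)$ and $|su|+s^2=O(\sqrt n\,(1+u^2/n))$. So for $|u|\le n/10$ and $n$ large, this factor is $1+O(\eps n^{-1}(1+u^2/n))$, with a constant independent of $\eps$. The terms with $|u|>n/10$ have an exponentially small sum. Thus $m_\circ$ and $d_\circ$ are multiplied by $1+O(\eps/n)$. The same then holds for $1+\omega$, by the first equality in \eqref{omega2}, because $yF''(y)/F'(y)$ and $yF'''(y)/F''(y)$ stay bounded as $y\downarrow0$.

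So $\omega$ moves in steps of size at most $C\eps/n$, with $C$ independent of $\eps$. For large $n$ some $a$ therefore gives $C\eps/n\le-\omega\le2C\eps/n$. Letting $\eps$ tend to zero slowly enough with $n$ proves the proposition. \qed

\subsection{Proof of Proposition \ref{cover}}

We use Weyl's theorem in the following quantitative form, which is a consequence of \cite[Proposition 4.3]{GT}. Here $\|\cdot\|$ is the distance to $\Z$.

\begin{lemma}\label{weyl}
There is an absolute constant $C$ such that the following holds for $0<\delta<1/2$. Suppose that the values of a real polynomial $\beta_2j^2+\beta_1j+\beta_0$ at $K$ consecutive integers miss an arc of length $\delta$ in $\mathbb R/\Z$. Then $\|v\beta_2\|\le\delta^{-C}K^{-2}$ for some integer $1\le v\le\delta^{-C}$.
\end{lemma}

We also need an expansion of the binomial tail.

\begin{lemma}\label{edge}
Put $y=(k+1-2\nu)/\sqrt a$ and $Q(y,\nu)=2\nu(1-\nu)y-(y^3-y)/12$. As $a\to\infty$, uniformly for $0\le\nu\le1$ and $1\le y\le\ln a$,
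\[
H_{a,k}(\nu)=\bar\Phi(y)+a^{-1}\varphi(y)\,Q(y,\nu)+O\bigl(a^{-4/3}\varphi(y)\bigr).
\]
\end{lemma}

\begin{proof}
For $j\equiv a\pmod 2$ and $v=j/\sqrt a\in[\frac12,a^{1/100}]$, Stirling's formula and Taylor's formula give
\begin{align*}
b_a(j)&=\frac{2\varphi(v)}{\sqrt a}\Bigl(1-\frac{v^4-6v^2+3}{12a}+O(a^{-3/2})\Bigr)\\
&=\bigl(1+O(a^{-4/3})\bigr)\int_{v-a^{-1/2}}^{v+a^{-1/2}}\varphi(t)\Bigl(1-\frac{t^4-4t^2+1}{12a}\Bigr)dt .
\end{align*}
Larger $j$ contribute negligibly. Put $y_0=(k+1)/\sqrt a$. Up to the stated error, the sum over $j>k$ is $\bar\Phi(y_0)-\varphi(y)(y^3-y)/(12a)$. The midpoint of $[y,y_0]$ exceeds $k/\sqrt a$ by $(1-\nu)/\sqrt a$. Hence, up to the same error, $\nu b_a(k)$ equals $\int_y^{y_0}\varphi+2\nu(1-\nu)y\varphi(y)/a$. Adding the two proves the lemma.
\end{proof}

\noindent\textbf{First step: the interval.}
Let $A\to\infty$ be a parameter and put $\rho=e^{-A}$. Choose $z_0\in[A,A+1]$ such that $z_0^{-2}$ is at distance more than $\rho^{1/2}$ from every rational with denominator at most $\rho^{-1/10}$. This is possible because the excluded part of $[0,1]$ has measure $O(\rho^{3/10})=o(A^{-3})$. Set
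\[
J=\{\bar\Phi(z):|z-z_0|\le\rho\},\qquad K=\frac1{z_0\,\varphi(z_0)},
\]
and let $\lambda_c$ be the centre of $J$. Then
\[
\rho=K^{-o(1)},\qquad\lambda_c\asymp\frac1{A^2K},\qquad|J|\asymp\frac\rho{AK}.
\]
Both maps $\psi$ have the form $\psi(\lambda)=\Delta+\theta_0\lambda$, with fixed $\theta_0>0$ and with $c_0=1-2\Delta\in2^{-r}\Z\cap[0,1]$. Fix one of them, and fix a point $\bar\Phi(z)$ of $J$. All estimates below are uniform in $z$. Put $\alpha=z^{-2}$, $\nu=\psi(\lambda_c)$, $\beta=2\theta_0\lambda_c$ and
\[
P(j)=\frac\alpha2(2j+1-2\nu)^2=\frac\alpha2(2j+c_0-\beta)^2 .
\]

\smallskip
\noindent\textbf{Second step: density.}
We claim that for large $A$ the values of $P$ at the integers of $[K/2,K]$ meet every arc of length $\rho^2$ modulo $1$. Suppose not. By Lemma \ref{weyl}, $\alpha=\alpha'+\gamma$, where $\alpha'$ is rational with reduced denominator $v\le D$, $|\gamma|\le DK^{-2}$, and $D=\rho^{-O(1)}$. The choice of $z_0$ forces $v>\rho^{-1/10}$. Write $P=P_1+P_2$, where
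\[
P_1(j)=\frac{\alpha'}2(2j+c_0)^2,\qquad
P_2(j)=\frac\gamma2(2j+c_0)^2-\alpha\beta(2j+c_0)+\frac{\alpha\beta^2}2 .
\]
On the integers, $P_1$ has period $2^rv$ modulo $1$. Its values meet every arc of length $A^{-5}$. Otherwise Lemma \ref{weyl}, applied on arbitrarily long ranges, would give $v\le2A^{5C}$.

As a polynomial in $(2j+c_0)/K$, the function $P_2$ has a linear coefficient of size $\alpha\beta K\asymp A^{-4}$. The oscillation on $[\frac54,2]$ is a norm on quadratics modulo constants. So $P_2$ maps the real interval $[K/2,K]$ onto an interval of length at least a constant times $A^{-4}$. Also $P_2'=O(D/K)$ on $[K/2,K]$.

It follows that every point of $\mathbb R/\Z$ can be written as $P_1(j_0)+P_2(j_*)$, with $j_0$ an integer and $j_*\in[K/2,K]$ real. Take an integer $j\in[K/2,K]$ with $j\equiv j_0\pmod{2^rv}$ and $|j-j_*|\le2^rv$. Then $P(j)$ is within $O(D^2/K)=o(\rho^2)$ of that point. This contradiction proves the claim.

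\smallskip
\noindent\textbf{Last step.}
By the claim there are even integers $k=2j\in[K,2K]$ and $a$ with
\[
a=z^{-2}(k+1-2\nu)^2-2Q(z,\nu)/z+O(\rho^2).
\]
Then $\sqrt a\asymp K/A$, and the number $y$ of Lemma \ref{edge} equals $z+Q(z,\nu)/a+O(A\rho^2/a)$. That lemma gives
\[
H_{a,k}(\psi(\lambda_c))=\bar\Phi(z)+O\bigl(\varphi(z)A\rho^2/a\bigr).
\]
The affine map $H_{a,k}\circ\psi$ has slope $\theta_0b_a(k)\asymp\varphi(z)/\sqrt a$. So it takes the value $\bar\Phi(z)$ within distance $O(A^2\rho^2/K)=o(|J|)$ of $\lambda_c$, hence on $J'$. Finally $k/a\to0$ and $a\,b_a(k)\asymp\sqrt a\,\varphi(z)\asymp A^{-2}$. Fix $A$ large enough. Only finitely many pairs $(a,k)$ then occur, and they form $\LL$. \qed

\subsection{Proof of Proposition \ref{linear}}

Put $\ell'=3\ell$. The last $\ell'$ coordinates will supply the many solutions, and the first $\ell'$ will adjust the mean.

\smallskip
\noindent\textbf{First step: functions of mean zero.}
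We combine binary weights with free integer weights, as in the classical lower bounds on the number of threshold functions (see \cite{Mur}). Let
\[
\mathbf v=(1,2,\dots,2^{\ell-1},\,1,2,\dots,2^{\ell-1},\,v_1,\dots,v_\ell),
\]
where the $v_i$ are integers in $[1,2^{\ell/3}]$ with odd sum. For large $\ell$ there are at least $2^{\ell^2/4}$ choices. For $z\in\Sigma_{\ell'}$ write $(\mathbf v,z)=U+U'+U''$ according to the three groups of coordinates. This number is odd. Let $h(z)$ be its sign.

The variable $U$ is uniform on the odd integers of $[-2^\ell,2^\ell]$, and $U'+U''$ is even. So $2^\ell$ times the average of $h$ over $U$ is $U'+U''$, truncated to $[-2^\ell,2^\ell]$. Put $R=\ell2^{\ell/3}$, so that $|U''|\le R$. The truncation changes the value by at most $R$, and it acts with probability at most $2R2^{-\ell}$. Hence $|2^\ell\hat h_i-\mathbf v_i|\le2R^22^{-\ell}$ for every $i$ outside the first group. Exchanging $U$ and $U'$ gives the same bound on the first group. Thus $\|2^\ell\hat h-\mathbf v\|_1<1/2$ for large $\ell$. It follows that $h$ determines $\mathbf v$, and that
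\begin{equation}\label{hprop}
\bE h=0,\qquad\|\hat h\|_1\le3,\qquad h(z)\,(\hat h,z)\ge2^{-\ell-1}\ \text{ for all }z .
\end{equation}

\smallskip
\noindent\textbf{Second step: digits.}
We use the divisibility argument that underlies numeration in a rational base \cite{AFS}. Let $\theta=2/9$, and let $w_1=w_2$ be a point of $9^{1-\ell'}\Z$ nearest to $36y/7$. We construct $w_t\in9^{t-1-\ell'}\Z\cap[-\frac12,\frac12]$, for $t\le\ell'+1$, such that the numbers
\[
D_t=81w_t-36w_{t+1}+4w_{t+2}
\]
are integers. Given $w_t$ and $w_{t+1}$ with $t<\ell'$, we have $81w_t-36w_{t+1}\in9^{t+1-\ell'}\Z$. Since $4$ is invertible modulo powers of $9$, a suitable $w_{t+2}$ exists. Necessarily $w_{\ell'+1}=0$. We put $w_{\ell'+2}=0$, and then $D_{\ell'}=81w_{\ell'}$ is an integer too. Note that $|D_t|\le61$.

Put $y_t=(w_t-\theta w_{t+1})/4$. Then $|y_t|\le1/4$, $y_{\ell'+1}=0$, $|y_1-y|\le9^{1-\ell'}$, and
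\begin{equation}\label{digits}
y_t=\frac{2D_t}r+\theta y_{t+1},\qquad
\sum_{t=1}^{\ell'}\theta^{t-1}(y_{t+1}-y_t)=\frac{w_2-w_1}4=0 .
\end{equation}

\smallskip
\noindent\textbf{Last step.}
For $t\le\ell'$ choose $c_t:[r]\to\{1,0,-1\}$ that takes these three values $252+D_t$, $144=\theta r$ and $252-D_t$ times. For $j\le\ell'$ let $z_j=(-1)^{u_{\ell'+j}}$. Define $g(u)$ to be the first non-zero term of the sequence
\[
c_1(u_1),\ \dots,\ c_{\ell'}(u_{\ell'}),\ h(z).
\]
Different $h$ give different $g$. By \eqref{digits} and downward induction, $y_t$ is the mean of $g$ given that the first $t-1$ terms vanish. In particular $\bar g=y_1$.

Let $\chi_t=c_t-y_{t+1}$ where $c_t\neq0$, and $\chi_t=0$ elsewhere. Then
\[
g_t=\theta^{t-1}(\chi_t+y_{t+1}-y_t)\quad(t\le\ell'),\qquad g_{\ell'+j}=\theta^{\ell'}\hat h_jz_j .
\]
Hence $\sum_j\|g_j\|_\infty\le\frac54\cdot\frac97+3\theta^{\ell'}\le2$. By the second identity in \eqref{digits},
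\[
\sum_jg_j(u_j)=\sum_{t\le\ell'}\theta^{t-1}\chi_t(u_t)+\theta^{\ell'}(\hat h,z).
\]
Suppose that $t$ is the first index with $c_t(u_t)\ne0$. The $t$-th term has the sign of $g(u)$ and modulus at least $\frac34\theta^{t-1}$. Since $\frac54+3\theta\le3$, the later terms total at most $3\theta^t=\frac23\theta^{t-1}$. If there is no such $t$, we use \eqref{hprop}. In both cases, for large $\ell$,
\[
g(u)\sum_jg_j(u_j)\ge\theta^{3\ell}2^{-\ell-1}=\tfrac12(4/729)^\ell\ge200^{-\ell}.
\]
This proves the proposition. \qed

\section{Solutions of the mixed-memory equations}\label{S4}

This section proves Theorem \ref{main}. If $m\in\PP_{n,F}$, then each $m_i$ lies in $2^{1-n}\Z\cap(0,1]$. This gives the upper bound.

For the lower bound, let $\zeta>0$ be a small absolute constant, and put $\ell=\lfloor\zeta n\rfloor$ and $L=14\ell$. The odd integer $n$ is taken large in terms of $F$ and $\zeta$. The constants in $O(\zeta)$ depend only on $r$, $J$ and $\LL$, so they are absolute. All estimates are uniform in the indices $s,t\le L$ and in $\lambda\in[0,1]$.

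\subsection{Chains of blocks}

Take $B_0,a_0,k_0,f_0,Z_0$ from Proposition \ref{neartie}. We shall add disjoint blocks $B_1,\dots,B_L$ of sizes $a_t$, together with integers $0<k_t<a_t$ of the same parity as $a_t$. We shall have $a_1=O(\ln n)$, and $(a_t,k_t)\in\LL\cup\{(r,r-2)\}$ for $t\ge2$. Put
\[
S_t=\sum_{i\in B_t}x_i,\qquad Z_t=Z_{t-1}\cap\{S_t=k_t\},\qquad\tau_t=\bP(Z_t),\qquad\pi_t=\frac{a_t+k_t}{2a_t},
\]
and let $R_t$ be the complement of $B_0\cup\dots\cup B_t$.

Given $Z_t$, the restrictions of $x$ to $B_0,\dots,B_t,R_t$ are independent, and each is uniform subject to its sum. Given $Z_0$ and any values of $S_1,\dots,S_t$, the coordinates in $R_t$ have sum $O(\zeta n)$, and there are at least $n/3$ of them. Any bounded number of them is therefore uniformly distributed, up to a factor $1+O(\zeta)$. Since also $r\,b_r(r-2)=r^22^{-r}\le\eps_0$, for small $\zeta$ we get
\begin{equation}\label{decay}
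a_t\tau_t\le2\eps_0\tau_{t-1},\qquad\tau_t\le\eps_0\tau_{t-1}\qquad(t\ge2).
\end{equation}

For $g:Z_t\to[-1,1]$ let $f_t^g$ be the odd function that equals $f_0$ outside $Z_0\cup(-Z_0)$, equals $\sign(S_s-k_s)$ on $Z_{s-1}\setminus Z_s$ for $1\le s\le t$, and equals $g$ on $Z_t$. Since $d_\circ$ and $\tau_0$ are $O(1/n)$, all coordinates of $\hat f_t^g$ are $m_\circ+O(1/n)$. Replacing $F'$ by $G=F'/F''(m_\circ)$ does not change \eqref{mme}. On this range of values (H) gives
\begin{equation}\label{G}
G\asymp n^{-1/2},\qquad G'=1+o(1),\qquad G''=O(n^{1/2}).
\end{equation}

Let $m^t(\lambda)$ be $\hat f_t^g$ for the constant function $g=2\lambda-1$. This vector is constant on each of $B_0,\dots,B_t,R_t$. We denote its values by $m^t_{B_s}$ and $m^t_{R_t}$, and put
\[
\delta_s=G(m^t_{B_s})-G(m^t_{R_t}),\qquad\Omega_t(\lambda)=\bigl(G(m^t(\lambda)),x\bigr)\quad(x\in Z_t).
\]
The number $\Omega_t(\lambda)$ is the field on the tie set. It does not depend on $x\in Z_t$, so $x$ may be replaced by $\bar x^t=\bE[x\mid Z_t]$. The derivative of $m^t(\lambda)$ is $4\tau_t\bar x^t$. Hence, for $t\ge1$,
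\begin{equation}\label{slope}
\Omega_t'(\lambda)=(4+o(1))\,\tau_t\,\|\bar x^t\|_2^2,\qquad k_1^2/a_1\le\|\bar x^t\|_2^2\le n .
\end{equation}

\begin{lemma}\label{incr}
Let $f=f_t^{2\lambda-1}$, $1\le s\le t$ and $\lambda_s=\bE[(1+f)/2\mid Z_s]$. Then
\[
\delta_s=(4+O(\zeta))\,\tau_s\bigl[\pi_s\lambda_s+(1-\pi_s)(1-\lambda_s)\bigr].
\]
If $t=1$, then $O(\zeta)$ can be replaced by $o(1)$. In particular, for small $\zeta$,
\begin{equation}\label{delta}
3(1-\pi_s)\tau_s\le\delta_s\le5\tau_s .
\end{equation}
\end{lemma}

\begin{proof}
Take $i\in B_s$ and $j\in R_t$, and let $x'$ be $x$ with these two coordinates exchanged. Then $\hat f_i-\hat f_j=\frac12\bE[(x_i-x_j)(f(x)-f(x'))]$. If $x_i\ne x_j$, the exchange moves $S_s$ by $2$ and preserves $S$ and the other block sums. So $f(x)=f(x')$ unless exactly one of $x,x'$ lies in $Z_s\cup(-Z_s)$. For $x\in Z_s$ we have $f(x')=x_j$. Using the symmetries $x\mapsto x'$ and $x\mapsto-x$, we find
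\[
\hat f_i-\hat f_j=4\tau_s\,\bE\bigl[\mathbf 1_{\{x_i=1,\,x_j=-1\}}(1+f)+\mathbf 1_{\{x_i=-1,\,x_j=1\}}(1-f)\bigm|Z_s\bigr].
\]
Condition further on $S_{s+1},\dots,S_t$, which determine $f$. Then $x_i$ and $x_j$ are independent. They equal $1$ with probabilities $\pi_s$ and $\frac12+O(\zeta)$ respectively, and the latter is $\frac12+o(1)$ if $t=1$. The formula now follows from \eqref{G}. It implies \eqref{delta} because $\pi_s\ge\frac12$.
\end{proof}

\subsection{Tuning the field on the tie set}

\begin{lemma}[The first block]\label{first}
One can choose $a_1\asymp\ln n$ and $k_1\sim a_1/2$ such that $\Omega_1$ has a zero in $J$ and $a_1\tau_1=o(n^{-1/2}\tau_0)$. For every continuation of the chain, $\delta_0\asymp\tau_0$.
\end{lemma}

\begin{proof}
Put $\eta=-\omega\,G(m_\circ)/\tau_0$. By Proposition \ref{neartie}, $\eta$ is $o(n^{-1/2})$ and is at least a positive constant times $1/n$.

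Suppose that $a_1\asymp\ln n$ and $k_1\sim a_1/2$. Given $Z_0$, each configuration on $B_1$ has probability $2^{-a_1}(1+O(n^{-1/2}))^{a_1}\sim2^{-a_1}$. Thus $\tau_1\sim\tau_0b_{a_1}(k_1)$. The binomial weights decay geometrically beyond $k_1$, so every $f^g_t$ with $t\ge1$ differs from $f_0$ only on a set of probability $O(\tau_1)=o(\tau_0)$. This gives $\delta_0\sim d_\circ\asymp\tau_0$.

Given $Z_0$ and $S_1$, each coordinate outside $B_1$ has mean $O(n^{-1/2})$. So $m^1_{B_0}$ and $m^1_{R_1}$ differ from $m_\circ+d_\circ$ and $m_\circ$ by $O(n^{-1/2}\tau_1)$. By \eqref{omega}, and by Lemma \ref{incr} with $\pi_1\to3/4$,
\begin{align*}
\Omega_1(\lambda)&=k_0G(m^1_{B_0})-(k_0+1)G(m^1_{R_1})+k_1\delta_1\\
&=-\eta\tau_0+O(\tau_1)+k_1\delta_1
=\tau_0\bigl[-\eta+(1+o(1))(1+2\lambda)\,k_1b_{a_1}(k_1)\bigr].
\end{align*}
It is therefore enough to arrange that $k_1b_{a_1}(k_1)\sim\eta/(1+2\lambda_c)$, where $\lambda_c$ is the centre of $J$. This also gives $a_1\tau_1\asymp\eta\tau_0$.

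Let $\Gamma(i,j)=(i-j)\,b_{i+j}(i-j)$. The ratio of consecutive terms of $\Gamma(3j,j)$ tends to $16/27$. So for some $j\asymp\ln n$, $\Gamma(3j,j)$ is within a factor $2$ of the target. For fixed integers $u$ and $v$,
\[
\Gamma(3j+u,j+v)/\Gamma(3j,j)\longrightarrow(2/3)^u\,2^v .
\]
These limits are dense in $(0,\infty)$, because $\ln3/\ln2$ is irrational. For any given accuracy, finitely many of them approximate all of $[\frac12,2]$. Letting the accuracy tend to zero slowly with $n$ completes the proof.
\end{proof}

\begin{lemma}[The remaining blocks]\label{chain}
If $\zeta$ is small enough, the chain can be continued so that $(a_t,k_t)\in\LL$ for even $t\ge2$, $(a_t,k_t)=(r,r-2)$ for odd $t\ge3$, and $\Omega_L$ has a zero in $\frac12+J$.
\end{lemma}

\begin{proof}
Let $t\ge1$, and append a block of type $(a,k)\in\LL\cup\{(r,r-2)\}$. Put $f=f_{t+1}^{2\lambda-1}$ and
\[
\tilde\lambda=\bE[(1+f)/2\mid Z_t]=H_{a,k}(\lambda)+O(\zeta).
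\]
The vector $e=m^{t+1}(\lambda)-m^t(\tilde\lambda)$ has coordinates $e_i=2\tau_t\operatorname{Cov}(x_i,f\mid Z_t)$. It vanishes outside $R_t$, by independence. Its coordinates sum to zero, because $S$ is constant on $Z_t$. It is constant on $R_{t+1}$. Therefore $\|e\|_1\le2\sum_{i\in B_{t+1}}|e_i|=O(\tau_t)$. Evaluating both fields at the same point of $Z_{t+1}$ gives
\[
\Omega_{t+1}(\lambda)=\Omega_t(\tilde\lambda)+O(\tau_t).
\]
By \eqref{slope}, $\Omega_t'/\tau_t\to\infty$. So if $\Omega_t(\lambda_t^*)=0$, then $\Omega_{t+1}(\lambda)$ has the sign of $H_{a,k}(\lambda)-\lambda_t^*$ unless this difference is $O(\zeta)$. Consequently, if $\lambda_t^*=H_{a,k}(\lambda')$ with $\lambda'$ in a fixed compact subset of $(0,1)$, then $\Omega_{t+1}$ has a zero $\lambda_{t+1}^*=\lambda'+O(\zeta)$.

Now let $t$ be odd and suppose that $\lambda_t^*\in J$. This holds for $t=1$ by Lemma \ref{first}. By Proposition \ref{cover}, $\lambda_t^*=H_{a,k}(H_{r,r-2}(\lambda'))$ for some $(a,k)\in\LL$ and $\lambda'\in J'$. Append blocks of types $(a,k)$ and $(r,r-2)$. Two applications of the previous paragraph give $\lambda_{t+2}^*=\lambda'+O(\zeta)$, which lies in $J$ if $\zeta$ is small. The errors do not accumulate, since each choice is made from the actual value of $\lambda_t^*$.

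We continue in this way up to $t=L-1$. For the last block we use the map $\psi(\lambda)=\frac12+\lambda$ in Proposition \ref{cover}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Fix $\zeta$ and the chain of Lemma \ref{chain}. Consider the $6\ell$ blocks $B_t$ with $t$ odd and $2\ell<t<L$. On $Z_{L-1}$ each of them contains exactly one coordinate equal to $-1$. Let $u_1,\dots,u_{6\ell}\in[r]$ be the positions of these coordinates. Given $Z_L$, they are uniform and independent.

Let $g$ be any of the functions given by Proposition \ref{linear} for $y=2\lambda_L^*-1$. Regard it as a function on $Z_L$, and put $f=f_L^g$ and $m=\hat f$. We shall show that
\begin{equation}\label{goal}
f(x)\,(G(m),x)>0\quad\text{for all }x\in\Sigma_n .
\end{equation}
Then $m\in\PP_{n,F}$, and $m$ determines $f$ and hence $g$. So $|\PP_{n,F}|\ge2^{\ell^2/4}\ge2^{\zeta^2n^2/5}$, which is the theorem.

Put $\lambda=(1+\bar g)/2$ and $\Omega=\Omega_L(\lambda)$, and let the $\delta_t$ refer to $m^L(\lambda)$. By \eqref{slope} and the accuracy of $\bar g$,
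\begin{equation}\label{Omsmall}
\Omega=O(n\,729^{-\ell}\tau_L)=o(200^{-\ell}\tau_L).
\end{equation}
The vector $e=m-m^L(\lambda)$ has coordinates $2\tau_L\operatorname{Cov}(x_i,g\mid Z_L)$. It vanishes outside the $6\ell$ chosen blocks. At position $v$ of the $j$-th chosen block it equals $-4\tau_Lg_j(v)/r$. Thus $\|e\|_1\le8\tau_L$, and $(e,x)=8r^{-1}\tau_L\sum_jg_j(u_j)$ for $x\in Z_{L-1}$.

Put $W(x)=(G(m)-G(m^L(\lambda)),x)$. Then $|W|\le9\tau_L$ everywhere. By \eqref{delta}, on the chosen blocks both $m$ and $m^L(\lambda)$ are within $O(\tau_{2\ell})$ of $m^L_{R_L}$. Let $\kappa=G'(m^L_{R_L})=1+o(1)$. Then \eqref{G} gives $W(x)=\kappa\,(e,x)+O(\sqrt n\,\tau_{2\ell}\tau_L)$. Since $\tau_{2\ell}\le\eps_0^{2\ell-1}$, we obtain
\begin{equation}\label{W}
W(x)=\frac{8\kappa\tau_L}r\sum_jg_j(u_j)+o(200^{-\ell}\tau_L)\qquad(x\in Z_{L-1}).
\end{equation}

Introduce the even integers $Y_t=S_t+k_tS$. Since $\Omega=\sum_t\delta_tk_t-G(m^L_{R_L})$, we have the identity
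\begin{equation}\label{field}
(G(m),x)=\sum_{t=0}^L\delta_tY_t-\Omega S+W(x).
\end{equation}
Note that $|Y_t|\le2a_t|S|$. By \eqref{decay}, \eqref{delta} and \eqref{Omsmall}, for $1\le t<L$,
\begin{equation}\label{rest}
\sum_{s>t}\delta_s|Y_s|+|\Omega S|+|W|\le(21\eps_0\tau_t+10\tau_L)\,|S|\le\tau_t|S|/r .
\end{equation}
By oddness it suffices to prove \eqref{goal} when $S<0$. There are five cases.

\smallskip
\emph{Case 1: $Y_0\ne0$.} Here $f=\sign Y_0$, and $|S|\le(n+|Y_0|)/k_0=O(\sqrt n\,|Y_0|)$. By \eqref{rest} and Lemma \ref{first}, the terms of \eqref{field} other than $\delta_0Y_0$ total $O(a_1\tau_1|S|)=o(\tau_0|Y_0|)$. Since $\delta_0\asymp\tau_0$, the term $\delta_0Y_0$ decides the sign.

\smallskip
\emph{Case 2: $Y_0=0$ and $S\le-3$.} Here $f=-1$. Since $k_1\sim a_1/2$, we have $Y_1\le a_1-k_1|S|\le-a_1|S|/7$ and $\delta_1\ge\tau_1/2$. By \eqref{rest} with $t=1$, the field is negative.

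\smallskip
\emph{Case 3: $x\in Z_{t-1}\setminus Z_t$ with $1\le t<L$.} Here $S=-1$, $Y_0=\dots=Y_{t-1}=0$ and $f=\sign Y_t$. Every block has $1-\pi_t\ge1/r$, so $\delta_t|Y_t|\ge6\tau_t/r$. This exceeds the bound \eqref{rest}.

\smallskip
\emph{Case 4: $x\in Z_{L-1}\setminus Z_L$.} Here $f=\sign Y_L$. Since $\pi_L\le3/4$, we have $\delta_L|Y_L|\ge\frac32\tau_L$. By \eqref{Omsmall} and \eqref{W}, $|\Omega|+|W|\le17\tau_L/r$.

\smallskip
\emph{Case 5: $x\in Z_L$.} Here $f=g(u)$ and the field equals $\Omega+W$. By \eqref{Omsmall}, \eqref{W} and Proposition \ref{linear}, its product with $g(u)$ is at least $(8/r-o(1))\,200^{-\ell}\tau_L>0$.

\smallskip
This proves \eqref{goal}, and with it Theorem \ref{main}. \qed

\section{Conditions for exact retrieval}\label{S5}

\begin{proof}[Proof of Theorem \ref{stable}]
As in \cite{Gay}, we split the sum in \eqref{maps} into the part coming from $V$ and a noise term. Let $\bar M$ be the integer part of the right-hand side of \eqref{load}. There are $O(N^{1+n(p-1)})$ triples $(i,V,m)$. Fix one, and put $\sigma=\xi(V,m)$.

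For each $\mu$, the variables $\xi^\mu_j\sigma_j$ are independent in $j$. Their mean is $m_\nu$ if $\mu=\mu_\nu$, and zero if $\mu\notin V$. By Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, almost surely for large $N$ every $X_i^\mu(\sigma)$ is within $N^{-1/4}$ of this mean, for all triples at once. Then $\sigma$ determines $(V,m)$, so the configurations are distinct. Moreover $\Psi\to F'$ uniformly on $[-1,1]$, so that
\[
\sigma_i\sum_{\mu\in V}\xi_i^\mu\,\Psi(X_i^\mu)\ge C_{n,p}-o(1).
\]

For $\mu\notin V$, the signs $\sigma_i\xi_i^\mu$ and the variables $X_i^\mu$ are all independent. The signs are uniform, and $NX_i^\mu$ is a sum of $N-1$ independent uniform signs. For both maps,
\[
\Psi(X_i^\mu)^2\le N^{1-p}\,U_\mu,\qquad U_\mu=N^{p-1}\bigl(|X_i^\mu|+1/N\bigr)^{2p-2}.
\]
Each moment of $U_\mu$ is bounded in $N$, and its mean tends to $(2p-3)!!$. Add independent copies so that there are $\bar M$ variables, and fix a small $\eta>0$. Markov's inequality for the centred moment of order $2j$ shows that $\sum_\mu U_\mu\le(1+\eta)(2p-3)!!\,\bar M$ outside an event of probability $O(\bar M^{-j})$, for every fixed $j$.

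Apply Hoeffding's inequality to the signs, conditionally on the $X_i^\mu$. The probability that $\sigma_i\sum_{\mu\notin V}\xi_i^\mu\Psi(X_i^\mu)\le-(1-\eta)C_{n,p}$ is then at most
\[
\exp\Bigl(-\frac{(1-\eta)^2C_{n,p}^2N^{p-1}}{2(1+\eta)(2p-3)!!\,\bar M}\Bigr)+O(\bar M^{-j})
=O\bigl(N^{-2-n(p-1)-\eps/2}\bigr),
\]
if $\eta$ is small and $j$ is large. The sum over all triples is $O(N^{-1-\eps/2})$. The Borel--Cantelli lemma shows that all the $\xi(V,m)$ are eventually fixed points. The count follows from Theorem \ref{main}.
\end{proof}

\section{Solving the equations for dense models of large degree}\label{S6}

\begin{proof}[Proof of Theorem \ref{large}]
(i) Let $m\in\PP_{n,F}$ and $f=\sign(F'(m),x)$. Group the coordinates into blocks of sizes $n_1,\dots,n_s$ according to the distinct values of $m$, in decreasing order. These values lie in $2^{1-n}\Z\cap(0,1]$. So $m_j<m_i$ implies
\[
F'(m_j)/F'(m_i)\le(1-2^{1-n})^{p-1}\le1/n .
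\]
One weight in any block therefore exceeds the total weight of all later blocks. Hence $f$ is the sign of the first non-zero block sum, and the inequalities in the definition of $\GG_{n,F}$ hold.

If some $n_k$ with $k<s$ were odd, $f$ would not depend on the last block, and $m$ would vanish there. If all the $n_k$ were even, $(F'(m),x)$ would vanish for some $x$. So $n_s$ is the only odd size.

For $i$ in block $k$, the only contribution to $\bE[x_if]$ comes from the event that block $k$ decides the sign. Indeed, given that an earlier or a later block decides, $x_i$ is centred and independent of $f$. The earlier blocks are all tied with probability $\prod_{j<k}b_{n_j}(0)=\prod_{j<k}\alpha^{(n_j)}$. The correlation of $x_i$ with the sign of its own block sum is $\alpha^{(n_k)}$. Thus $m_i=\gamma^{(k)}$ and $m\in\GG_{n,F}$. The reverse inclusion is \cite[Theorem 1.2]{Gay}.

(ii) Let $n=2k+1$ with $k\ge3$, and put $C_k=\binom{2k}k$. Let $x^*$ equal $1$ on the first $k$ coordinates and $-1$ on the others. Let $f$ be the majority function with its values at $x^*$ and $-x^*$ reversed. Then $m=\hat f$ has coordinates $m_i=4^{-k}(C_k+2x_i^*)$. The ratio of the two weights is
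\[
\varrho=\Bigl(\frac{C_k+2}{C_k-2}\Bigr)^{p-1}.
\]
Normalise the smaller weight to $1$. The field at $x^*$ is $k\varrho-(k+1)$. Among the other points with negative coordinate sum, the largest field is $(k-2)\varrho-(k-1)$. Thus $m\in\PP_{n,F}$ whenever
\begin{equation}\label{window}
\frac{k+1}k<\varrho<\frac{k-1}{k-2}.
\end{equation}
On the other hand $m\notin\GG_{n,F}$. Distinct values in \eqref{gamma} differ by a factor at least $2$, whereas $1<(C_k+2)/(C_k-2)<2$.

Condition \eqref{window} says that $p-1$ lies in a certain open interval. As $k\to\infty$, its endpoints are asymptotic to $C_k/(4k)\asymp2^nn^{-3/2}$, and its length is asymptotic to $C_k/(2k^2)$. For large $k$ it therefore contains an integer, which proves (ii).

For $k=3$ the condition reads $4/3<(11/9)^{p-1}<2$. It holds for $p=3$ and $p=4$, and this is the example given in the introduction.
\end{proof}

\begin{thebibliography}{99}

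\bibitem{AFS} S.~Akiyama, C.~Frougny and J.~Sakarovitch, Powers of rationals modulo 1 and rational base number systems, \emph{Israel J. Math.} 168 (2008), 53--91.

\bibitem{AGS} D.~J.~Amit, H.~Gutfreund and H.~Sompolinsky, Spin-glass models of neural networks, \emph{Phys. Rev. A} 32 (1985), 1007--1018.

\bibitem{Arn} A.~Arnell, R.~Chen, E.~Choi, M.~Marinov, N.~Polina and A.~Prakash, On Banzhaf and Shapley--Shubik fixed points and divisor voting systems, arXiv:2010.08672.

\bibitem{BR} J.~Bruck and V.~P.~Roychowdhury, On the number of spurious memories in the Hopfield model, \emph{IEEE Trans. Inform. Theory} 36 (1990), 393--397.

\bibitem{Gay} V.~Gayrard, Mixed memories in Hopfield networks, arXiv:2504.04879.

\bibitem{GT} B.~Green and T.~Tao, The quantitative behaviour of polynomial orbits on nilmanifolds, \emph{Ann. of Math.} 175 (2012), 465--540.

\bibitem{Hop} J.~J.~Hopfield, Neural networks and physical systems with emergent collective computational abilities, \emph{Proc. Natl. Acad. Sci. USA} 79 (1982), 2554--2558.

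\bibitem{KP} H.~Koch and J.~Piasko, Some rigorous results on the Hopfield neural network model, \emph{J. Stat. Phys.} 55 (1989), 903--928.

\bibitem{KH} D.~Krotov and J.~J.~Hopfield, Dense associative memory for pattern recognition, \emph{Adv. Neural Inf. Process. Syst.} 29 (2016), 1172--1180.

\bibitem{Mur} S.~Muroga, \emph{Threshold Logic and Its Applications}, Wiley, 1971.

\bibitem{PN} P.~Peretto and J.-J.~Niez, Long term memory storage capacity of multiconnected neural networks, \emph{Biol. Cybernet.} 54 (1986), 53--63.

\bibitem{WS} N.~Weinberger and O.~Shayevitz, Self-predicting Boolean functions, arXiv:1801.04103.

\end{thebibliography}

\end{document}
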